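# Gabor Multipliers with Short Symbols and Compressive Sensing in Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tauböck, Rajbamshi, Balazs, and Abreu stated that a generic Gabor multiplier from $\mathbb C^N$ to $\mathbb C^M$ is full spark if its symbol has length $Q\ge N+M-1$. We show that $Q\ge N+1-\lceil N/M\rceil$ suffices, for all sets of time-frequency shifts and in any basis fixed in advance. We determine the exact threshold when $N$ is a prime power or a multiple of $M$. For prime $N$ it is $Q=M$. In prime power dimensions, the threshold is attained by suitably shifted periodized Gaussians. Furthermore, if the windows, the symbol, and the analysis shifts are random, then $M$ and $Q$ of order $S\log(eN/S)+\log^2N$ give stable recovery of all $S$-sparse vectors by $\ell_1$-minimization, with high probability and in any fixed orthonormal basis. This order is optimal for $S\ge\log N$.**

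## I. Introduction

Compressive sensing (CS) reconstructs sparse vectors from few linear measurements, and applications usually require these measurements to be structured [1]. Gabor multipliers, which model time-varying filters, were proposed for this purpose in [2] and studied numerically in [2], [3]. The main theorem of [2] concerns multipliers $\mathbb C^N\to\mathbb C^M$ built from two full spark Gabor systems with $Q\ge N+M-1$ elements. It states that almost every symbol yields a full spark matrix. This raises three questions: how short the symbol can be, whether the sparsity basis matters, and whether recovery can be made efficient and stable. The present paper addresses all three.

The first two questions are related to uncertainty principles. Almost every window generates a full spark Gabor system [4], [5]. For prime $N$ and the canonical basis, Krahmer, Pfander, and Rashkov [6] derived from [4] the sharp bound on the number of vanishing Gabor coefficients of a sparse vector. For the Fourier transform in composite dimensions, see [7], [8]. These bounds concern coordinate subspaces. We prove a bound for *arbitrary* subspaces, and it is sharp in all prime power dimensions. The proof uses the link between finite Gabor systems and theta functions developed in [9], followed by reduction to a supersingular elliptic curve.

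On the third question, the closest result we know is due to Zhang, Gan, Sun, and Ling [10]. It gives the restricted isometry property for random multipliers between suitable tight frames when $M\gtrsim S\log^2S\log^2Q$, and it requires $Q\ge N$. For random convolutions, the optimal order $S\log(eN/S)$ was reached in [11] for $S\lesssim\sqrt{N/\log N}$. By also randomizing the windows and the analysis shifts, we obtain the optimal order for both $M$ and $Q$ at all sparsities $S\ge\log N$.

### A. Notation

We write $\mathbb Z_N=\{0,\dots,N-1\}$, with arithmetic modulo $N\ge2$, and $\omega=e^{2\pi i/N}$. Inner products are linear in the first argument, and $^{\mathsf H}$ denotes the adjoint. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. "Almost every" refers to Lebesgue measure. We often use that a nonzero polynomial vanishes only on a null set.

### B. Compressive Sensing

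A vector is $S$-sparse if it has at most $S$ nonzero entries. If any $2S$ columns of $A$ are linearly independent, then $\ell_0$-minimization recovers every $S$-sparse $x$ from $Ax$. Given noisy data with $\|y-Ax\|_2\le\eta$, the usual tractable alternative is

$$\text{(P1)}\qquad \tilde x\in\arg\min_z\|z\|_1\quad\text{subject to}\quad\|y-Az\|_2\le\eta .$$

Suppose that, for all $z$ and all index sets $T$ of size $S$,

$$\|z_T\|_2\le\frac{\|z_{T^c}\|_1}{2\sqrt S}+256\,\|Az\|_2. \tag{1}$$

Then [1, Thm. 4.22] gives, for every $x\in\mathbb C^N$,

$$\|x-\tilde x\|_2\le C_0\big(\sigma_S(x)/\sqrt S+\eta\big). \tag{2}$$

Here $C_0$ is an absolute constant, and $\sigma_S(x)$ is the $\ell_1$-distance from $x$ to the set of $S$-sparse vectors.

## II. Gabor Systems and Gabor Multipliers

### A. Gabor Systems

For $\lambda=(k,l)\in\mathbb Z_N^2$, define the time-frequency shift by $(\pi(\lambda)x)_t=\omega^{lt}x_{t-k}$. These unitary operators commute up to scalars, are orthogonal for the trace inner product, and satisfy

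$$\sum_{\lambda\in\mathbb Z_N^2}|\langle x,\pi(\lambda)g\rangle|^2=N\|x\|_2^2\|g\|_2^2. \tag{3}$$

**Definition 1.** *A family of at least $N$ vectors in $\mathbb C^N$, or the matrix with these columns, is* full spark *if any $N$ of them are linearly independent. We call $g$ a* full spark window *if $\{\pi(\lambda)g\}_{\lambda\in\mathbb Z_N^2}$ is full spark.*

The next result was proved in [4] for prime $N$ and in [5] in general.

**Theorem 1.** *Almost every $g\in\mathbb C^N$ is a full spark window.*

We also use the periodized Gaussians of width $\alpha>0$ and center $\beta\in[0,N)$,

$$(\gamma_{\alpha,\beta})_t=\sum_{n\in\mathbb Z}e^{-\pi(t+nN-\beta)^2/(\alpha N)} .$$

Let $j$ denote the modular invariant. We call $\alpha$ *admissible* for a prime $p$ if $j(i\alpha)$ is transcendental, or if $\alpha=1$ and $p\not\equiv1\pmod 4$. All but countably many widths are admissible.

### B. Gabor Multipliers

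Let $M\le N$ and $Q\le M^2$. Take windows $g\in\mathbb C^N$ and $h\in\mathbb C^M$, and ordered $Q$-element sets $\Lambda=\{\lambda_q\}\subseteq\mathbb Z_N^2$ and $\Lambda'=\{\mu_q\}\subseteq\mathbb Z_M^2$. As in [2], the *Gabor multiplier* with symbol $m\in\mathbb C^Q$ is

$$Gx=\sum_{q=0}^{Q-1}m_q\langle x,\pi(\lambda_q)g\rangle\,\pi(\mu_q)h .$$

Thus $G=\Psi\operatorname{diag}(m)\Phi^{\mathsf H}$, where $\Phi$ and $\Psi$ have columns $\pi(\lambda_q)g$ and $\pi(\mu_q)h$. Unlike [2], we allow $Q<N$.

**Lemma 1.** *Suppose that any $M$ or fewer columns of $\Psi$ are linearly independent, and that $\Phi^{\mathsf H}$ is injective on a subspace $W$ of dimension $K\le M$. Then $G$ is injective on $W$ for almost every $m$.*

*Proof.* Select $K$ rows of $\Phi^{\mathsf H}$ that define an injective map on $W$. If $m$ is the indicator vector of these rows, then $G$ is injective on $W$. Hence some $K\times K$ minor of $G|_W$ is a nonzero polynomial in $m$. ∎

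*Remark 1.* Under the full spark hypotheses of [2], $\Phi^{\mathsf H}$ is injective as soon as $Q\ge N$. Lemma 1 therefore contains the main theorem of [2], with $N$ in place of $N+M-1$. The difficulty lies in the range $Q<N$.

## III. Main Results

For $1\le K\le N$, put $Q_N(K)=N+1-d_N(K)$, where $d_N(K)$ is defined as follows. If $N=p^r$ is a prime power and $K<N$, then

$$d_N(K)=(p+1-c)\,p^{r-b-1},\qquad b=\lfloor\log_pK\rfloor,\quad c=\lfloor K/p^b\rfloor .$$

In all other cases, $d_N(K)=\lceil N/K\rceil$. Since $c(p+1-c)\ge p$, we always have $Q_N(K)\le N+1-\lceil N/K\rceil$. For prime $N$, we have $Q_N(K)=K$.

**Theorem 2.** *Let $K\le M\le N$, and fix a finite family $\mathcal W$ of subspaces of $\mathbb C^N$ of dimension at most $K$.*

*(a) Almost every $g\in\mathbb C^N$ has the following property. For all $\Lambda,\Lambda'$ of size $Q\ge Q_N(K)$, every full spark window $h$, and almost every $m$, the multiplier $G$ is injective on each $W\in\mathcal W$.*

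*(b) If $N$ is a power of $p$ and $\alpha$ is admissible for $p$, then $g=\gamma_{\alpha,\beta}$ has this property for all but finitely many $\beta\in[0,N)$.*

*(c) If $N$ is a prime power or $K$ divides $N$, the threshold is exact. For each $Q<Q_N(K)$, there is a set $\Lambda$ of size $Q$ such that, for all $g,h,\Lambda',m$, the kernel of $G$ contains a nonzero $K$-sparse vector.*

Let $B$ be an invertible $N\times N$ matrix. Taking $K=M$ and the spans of $M$ columns of $B$, we find that $GB$ is generically full spark once $Q\ge Q_N(M)$. The setting of [2] is $B=I$.

For example, let $M=128$. The required symbol length drops from $1148$ to $128$ for $N=1021$, and from $1151$ to $1017$ for $N=1024$. Both new values are exact. In the second case, part (b) covers the standard width $\alpha=1$.

Parts (a) and (b) follow from Lemma 1 and the next proposition, applied after enlarging each $W\in\mathcal W$ to dimension $K$.

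**Proposition 1.** *Let $W\subseteq\mathbb C^N$ be any subspace of dimension $K$. For almost every $g$, every nonzero $x\in W$ satisfies*

$$\operatorname{card}\{\lambda\in\mathbb Z_N^2:\langle x,\pi(\lambda)g\rangle=0\}\le N-d_N(K).$$

*If $N$ is a power of $p$ and $\alpha$ is admissible for $p$, this also holds for $g=\gamma_{\alpha,\beta}$ with all but finitely many $\beta$.*

In the CS scenario, let $D$ be any finite dictionary, possibly redundant, and let $\mathcal W$ consist of the spans of at most $2S$ of its columns. If $M\ge2S$ and $Q\ge Q_N(2S)$, then generically $GDz$ determines the signal $Dz$ among all signals with $S$-sparse $z$. For prime $N\ge 2S$, one can take $M=Q=2S$.

The sets $\Lambda$ that force long symbols are rare in every dimension.

**Theorem 3.** *Let $B$ be invertible, let $g,h$ be full spark windows, and let $2M\le Q\le M^2$. For all but a fraction of at most $4^M/(N\cdot M!)$ of the sets $\Lambda$ of size $Q$, the matrix $GB$ is full spark for every $\Lambda'$ and almost every $m$.*

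For random $\Lambda$, short symbols also permit efficient and stable recovery.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $B$ be unitary, $1\le S\le N$, $M\le N$, and $M\le Q\le M^2$, and let $\Lambda'$ be arbitrary. Draw $\lambda_0,\dots,\lambda_{Q-1}$ uniformly without replacement from $\mathbb Z_N^2$. Independently, draw independent vectors $g,h,m$ with distribution $\mathcal{CN}(0,I)$. If*

$$M\ge C\big(S\log(eN/S)+\log^2N\big),$$

*then $A=(QM)^{-1/2}GB$ satisfies (1), and hence (2) for all $x$, with probability at least $1-7/N$.*

Theorem 4 follows by a discretization argument from two estimates for a single vector.

**Proposition 2.** *In the random model of Theorem 4, let $x$ be a fixed unit vector. Then*

$$\mathbb P\big(\|Gx\|_2<\sqrt{QM}/64\big)\le3e^{-M/64}. \tag{4}$$

*If $M\ge2\log^2N$, then also*

$$\mathbb P\big(\|Gx\|_2>13\sqrt{QM}\ \text{ and }\ \|g\|_2^2\le2N\big)\le5N^{-2}. \tag{5}$$

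## IV. Proofs

### A. Proposition 1 with $d_N(K)=\lceil N/K\rceil$

We adapt to subspaces the classical proof of the support uncertainty inequality by covering with translates.

Fix $\Lambda$ of size $N+1-\lceil N/K\rceil$, and let $U_g=\{\pi(\lambda)g:\lambda\in\Lambda\}^\perp$. By Theorem 1, $\dim U_g=\lceil N/K\rceil-1$ for almost every $g$.

Call a subspace $V$ *bad* if $V\cap U_g\neq\{0\}$ for all $g$. If $V\ne\{0\}$ is not bad, some minor of $\Phi^{\mathsf H}|_V$ of order $\dim V$ is a nonzero polynomial in $\bar g$. Then $V\cap U_g=\{0\}$ for almost every $g$. There are finitely many sets $\Lambda$, so it suffices to show that $W$ is not bad.

Otherwise, take a minimal bad subspace $V\subseteq W$. Since $U_{\pi(\mu)g}=\pi(\mu)U_g$, every translate $\pi(\mu)V$ is also a minimal bad subspace. By (3), the translates span $\mathbb C^N$. We can therefore choose translates $V_1,\dots,V_s$ with sum $\mathbb C^N$ such that

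$$V_i\not\subseteq Z_i:=V_1+\dots+V_{i-1}.$$

Necessarily $s\ge\lceil N/K\rceil$.

By minimality, $V_i\cap Z_i$ is not bad. For almost every $g$, nonzero vectors $x_i\in V_i\cap U_g$ thus satisfy $x_i\notin Z_i$. They are linearly independent, so $\dim U_g\ge\lceil N/K\rceil$. This is a contradiction. ∎

### B. Proposition 1 for $N=p^r$

Reduction modulo $p$ will merge distinct zeros into one multiple zero, as in Frenkel's proof of Chebotarev's theorem [12]. To bound the multiplicity, we use the following result of Stöhr and Voloch [13, §1, Cor. 1.9].

> Let $V$ be a $K$-dimensional space of rational functions on a smooth irreducible projective curve over an algebraically closed field of characteristic $p$. There is a set $\mathcal E$ of $K$ nonnegative integers such that, at all but finitely many points, $\mathcal E$ is the set of vanishing orders of the nonzero elements of $V$. If $\varepsilon\in\mathcal E$ and $\binom{\varepsilon}{\varepsilon'}\not\equiv0\pmod p$, then $\varepsilon'\in\mathcal E$.

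By Lucas' theorem, the base-$p$ digits $e_i$ of any $\varepsilon\in\mathcal E$ therefore satisfy

$$\prod_i(e_i+1)\le K. \tag{6}$$

*Step 1: Theta functions.* Fix an admissible $\alpha$, and put $\rho=e^{-\pi\alpha/N}$ and $u=e^{2\pi i\beta/N}$. Poisson summation gives

$$(\gamma_{\alpha,\beta})_t=\sqrt{\alpha/N}\sum_{n\in\mathbb Z}\rho^{n^2}u^n\omega^{-nt}.$$

With $\hat x_n=\sum_tx_t\omega^{-nt}$, define $F_x(z)=\sum_{n\in\mathbb Z}\hat x_n\rho^{n^2}z^n$ for $z\in\mathbb C^*=\mathbb C\setminus\{0\}$. The map $x\mapsto F_x$ is linear and injective. Since $\gamma_{\alpha,\beta}$ is real, shifting the summation index yields

$$\langle x,\pi(k,l)\gamma_{\alpha,\beta}\rangle=\sqrt{\alpha/N}\,\rho^{l^2}(u\omega^k)^{-l}\,F_x(u\omega^k\rho^{-2l}). \tag{7}$$

The function $\vartheta(z)=\sum_n\rho^{Nn^2}z^n$ has simple zeros at $-\rho^N\rho^{2N\mathbb Z}$ and no others. Under $z\mapsto\rho^{2N}z$, both $F_x$ and $\vartheta^N$ are multiplied by $\rho^{-N^2}z^{-N}$. Thus $f_x=F_x/\vartheta^N$ is a rational function on the elliptic curve $E=\mathbb C^*/\rho^{2N\mathbb Z}$, whose invariant is $j=j(i\alpha)$.

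The only possible pole of $f_x$ is $O=[-\rho^N]$, and its order is at most $N$. We take $O$ as the origin of $E$. For any $u\in\mathbb C^*$, the $N^2$ points $[u\omega^k\rho^{-2l}]$ are distinct and form the coset $[u]+E[N]$ of the $N$-torsion subgroup.

*Step 2: Reduction of the curve.* Supersingular curves exist in every characteristic $p$ and have no points of order $p$. The invariant $j(i)=1728$ is supersingular when $p\not\equiv1\pmod4$ [14, §§V.3–V.4]. Admissibility thus provides a homomorphism $\mathbb Z[j]\to\overline{\mathbb F}_p$ sending $j$ to a supersingular invariant. By Chevalley's extension theorem, it extends to the residue map of a valuation ring $R$ of $\mathbb C$. In the rest of this subsection, bars denote reduction.

The curve $(E,O)$ has an equation

$$Y^2+a_1XY+a_3Y=X^3+a_2X^2+a_4X+a_6 \tag{8}$$

over $R$ with unit discriminant. Indeed, use the Legendre or Deuring form [14, §III.1, App. A]:

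- For odd $p$, take $Y^2=X(X-1)(X-w)$, where $256(w^2-w+1)^3=jw^2(w-1)^2$.
- For $p=2$, take $Y^2+wXY+Y=X^3$, where $w^3(w^3-24)^3=j(w^3-27)$.

These relations show that $w\in R$ and that $w(w-1)$, respectively $w^3-27$, is a unit.

The reduced curve $\bar E$ is supersingular. Reduction $E(\mathbb C)\to\bar E(\overline{\mathbb F}_p)$ is a group homomorphism, so it sends all of $E[N]$ to $\bar O$.

*Step 3: Reduction of the subspace.* On both curves, the monomials $X^iY^e$ with $e\in\{0,1\}$ and $2i+3e\le N$ form a basis of the functions whose only pole is at the origin and has order at most $N$.

Write a basis of $\{f_x:x\in W\}$ as an $N\times K$ coefficient matrix. Choose a $K\times K$ minor of least valuation, and change basis so that the corresponding submatrix is the identity. By Cramer's rule, all coefficients now lie in $R$. The reduced functions span a $K$-dimensional space $\bar W$.

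After scaling, any nonzero $f_x$ with $x\in W$ has coordinates in $R$ with respect to this basis, one of them equal to $1$. It then reduces to a nonzero element of $\bar W$.

Apply the Stöhr–Voloch result to $\bar W$. Choose a nonexceptional point $\bar P$ with $2\bar P\ne\bar O$. Lift it to $P\in E(\mathbb C)$ by lifting its $X$-coordinate and solving (8). Every point of $P+E[N]$ reduces to $\bar P$, so it differs from $O$ and has coordinates in $R$.

*Step 4: Merging the zeros.* Let $f=f_x\neq0$ be scaled as in Step 3. Suppose it vanishes at $\nu$ distinct points $P_i=(X_i,Y_i)$ of $P+E[N]$. Let $\mathcal A$ be the coordinate ring of (8) over $R$, localized at the maximal ideal corresponding to $\bar P$. Its elements can be evaluated at each $P_i$ and reduced to the local ring of $\bar E$ at $\bar P$.

Subtracting the equation at $P_i$ from (8) shows that

$$(Y-Y_i)(Y+Y_i+a_1X+a_3)\in(X-X_i)\mathcal A .$$

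The second factor is a unit of $\mathcal A$, because $2\bar P\neq\bar O$. Hence every element of $\mathcal A$ vanishing at $P_i$ is divisible by $X-X_i$. The same relation shows that the $X_i$ are distinct.

Successive division gives $f\in\prod_{i=1}^\nu(X-X_i)\,\mathcal A$. After reduction, we obtain

$$\nu\le\varepsilon:=\operatorname{ord}_{\bar P}\bar f\in\mathcal E .$$

*Step 5: Counting digits.* The bound on the pole order gives $\varepsilon\le N$. Equality would make $N(\bar P)-N(\bar O)$ a principal divisor. This would force $N\bar P=\bar O$ and hence $\bar P=\bar O$. Thus $\varepsilon\le N-1$, which is the required bound when $K=N$.

For $K<N$, we have

$$N-d_N(K)=p^r-p^{r-b}+(c-1)p^{r-b-1}.$$

The $r$ digits of this number are, from the top, $b$ copies of $p-1$, then $c-1$, then zeros. A larger integer below $p^r$ has the same first $b$ digits. After these, it has either a digit at least $c$, or the digit $c-1$ and a later nonzero digit. In both cases the product in (6) is at least $(c+1)p^b>K$. Therefore $\nu\le\varepsilon\le N-d_N(K)$.

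*Step 6: Return to windows.* Write $P=[u_0]$, and take a basis $x_1,\dots,x_K$ of $W$. For each $\Lambda$ of size $Q_N(K)$, Step 5 shows that the matrix

$$\big(F_{x_i}(u\omega^k\rho^{-2l})\big)_{(k,l)\in\Lambda,\ 1\le i\le K}$$

has rank $K$ at $u=u_0$. One of its $K\times K$ minors is thus a nonzero holomorphic function on $\mathbb C^*$, and it has finitely many zeros on the unit circle. By (7), this proves the assertion on Gaussians.

In particular, for each such $\Lambda$, some window makes $\Phi^{\mathsf H}|_W$ injective. The minors of $\Phi^{\mathsf H}|_W$ are polynomials in the conjugated entries of $g$, so almost every window does. ∎

### C. Theorem 2(c)

We use extremal vectors for the Fourier transform (cf. [7], [8]) and divide them by the window, as in [15]. If $K$ divides $N$, let $F(z)=(z^N-1)/(z^{N/K}-1)$. Otherwise $N=p^r$, and we let

$$F(z)=\frac{z^N-1}{z^{p^{r-b}}-1}\prod_{s=1}^{c-1}\big(z^{p^{r-b-1}}-e^{2\pi is/p}\big).$$

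In both cases $F=\sum_tv_tz^t$ has at most $K$ terms and degree $N-d_N(K)$. Its roots are distinct $N$th roots of unity. For $Q<Q_N(K)$, we can therefore choose $\Lambda\subseteq\{(0,l):F(\omega^{-l})=0\}$ of size $Q$.

If some $g_t=0$, the $t$th canonical basis vector lies in $\ker\Phi^{\mathsf H}$. Otherwise, put $x_t=v_t/\overline{g_t}$. Then $\langle x,\pi(0,l)g\rangle=F(\omega^{-l})=0$ on $\Lambda$, so $Gx=0$. ∎

### D. Theorem 3

Draw the $\lambda_q$ successively without replacement. Let $W$ be spanned by $M$ columns of $B$, and let $W_i$ be the subspace of $W$ orthogonal to the first $i$ vectors $\pi(\lambda_q)g$. Call step $i$ a failure if $W_{i+1}=W_i\ne\{0\}$.

A nonzero vector of $W_i$ is orthogonal to at most $N-1$ shifts of $g$, including the $i$ already drawn. The conditional probability of failure is thus at most $(N-1-i)/(N^2-i)\le1/N$.

If $W_{2M}\ne\{0\}$, at least $M+1$ of the first $2M$ steps fail. The probability that this happens for some $W$ is at most

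$$\binom NM\binom{2M}{M+1}N^{-M-1}\le\frac{4^M}{N\cdot M!}.$$

Lemma 1 completes the proof. ∎

### E. Proposition 2

Put $v_q=\langle x,\pi(\lambda_q)g\rangle$. We use Gaussian concentration in the following form: a $\kappa$-Lipschitz real function of a $\mathcal{CN}(0,I)$ vector deviates from its mean by $t$ or more, in a given direction, with probability at most $e^{-t^2/\kappa^2}$.

*Step 1: Many coefficients are large.* Let $n=\lceil M/32\rceil$. For $i<n$, let $\delta_i$ be the distance from $\pi(\lambda_i)^{\mathsf H}x$ to the span of the vectors $\pi(\lambda_q)^{\mathsf H}x$ with $q<i$. Applying (3) to an orthonormal basis of this span gives

$$\mathbb E[1-\delta_i^2\mid\lambda_0,\dots,\lambda_{i-1}]\le\frac{Ni}{N^2-i}\le\frac1{16}.$$

Thus $\delta_i^2<1/2$ has conditional probability at most $1/8$. It follows that $\min\{1,1/(16\delta_i^2)\}$ has conditional mean at most $1/4$.

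Given all shifts and $v_0,\dots,v_{i-1}$, the variable $v_i$ is complex Gaussian with variance $\delta_i^2$. Bounding its density yields

$$\mathbb P\big(|v_i|<\tfrac14\text{ for all }i<n\big)\le\mathbb E\prod_{i<n}\min\{1,1/(16\delta_i^2)\}\le4^{-n}.$$

Given $g$ and the set $\Lambda$, the ordering of $\Lambda$ is uniform. If at least $3Q/4$ coefficients have modulus below $1/4$, then the first $n$ all do with probability at least

$$\prod_{i<n}\frac{3Q/4-i}{Q-i}\ge2^{-n}.$$

Consequently, $J=\{q:|v_q|\ge1/4\}$ has more than $Q/4$ elements, except with probability at most $2^{-n}\le e^{-M/64}$.

*Step 2: Proof of (4).* Condition on the shifts and on $g$, with $|J|>Q/4$, and put

$$H=|J|^{-1/2}\sum_{q\in J}m_q\pi(\mu_q).$$

Given $h$, the centered Gaussian vector $4Gx$ has covariance at least that of $|J|^{1/2}Hh$. Increasing the covariance cannot increase the probability of a centered ball [16]. So the conditional probability of the event in (4) is at most $\mathbb P(\|Hh\|_2^2<M/64)$.

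Let $s_1,\dots,s_M$ be the singular values of $H$. The Gaussian moment formula and unitarity of the shifts give $\mathbb E\sum s_i^2=M$ and $\mathbb E\sum s_i^4=2M$. Define

$$\varphi=\Big(\frac1M\sum_i\min\{s_i^2,1\}\Big)^{1/2}\in[0,1].$$

Since $\min\{t,1\}\ge t-t^2/4$, we have $\mathbb E\varphi\ge\mathbb E\varphi^2\ge1/2$.

The ordered vector of singular values is $1$-Lipschitz with respect to $\|\cdot\|_F$. By orthogonality of the shifts, $\varphi$ is therefore $|J|^{-1/2}$-Lipschitz in $m$. Hence $\varphi>1/4$, except with probability at most $e^{-|J|/16}\le e^{-M/64}$.

When $\varphi>1/4$, Markov's inequality for $e^{-\|Hh\|_2^2}$ gives

$$\mathbb P_h\big(\|Hh\|_2^2<M/64\big)\le e^{M/64}\prod_i(1+s_i^2)^{-1}\le e^{M/64-M\varphi^2/2}\le e^{-M/64}.$$

Adding the three exceptional probabilities proves (4).

*Step 3: Proof of (5).* Let $L=\log N$, so that $Q\ge M\ge2L^2$. Put $H'=\sum_qm_qv_q\pi(\mu_q)$, so that $Gx=H'h$. We work on the event $\|g\|_2^2\le2N$. For each bound below, the probability that it fails while the preceding ones hold is at most $N^{-2}$.

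1. $\max_\lambda|\langle x,\pi(\lambda)g\rangle|^2\le4L$. This is a union bound over $N^2$ standard exponential variables.
2. $\|v\|_2^2\le8Q$. Given $g$, the values $|v_q|^2$ are sampled from a population in $[0,4L]$ whose mean is at most $2$, by (3). Exponential moments for sampling without replacement are bounded by those with replacement [17]. Thus $\mathbb Ee^{\|v\|_2^2/(4L)}\le e^{Q/L}$, and the failure probability is at most $e^{-Q/L}$.
3. $\|H'\|_F\le\sqrt M\big(\|v\|_2+\sqrt{2L}\,\|v\|_\infty\big)\le5\sqrt{QM}$. This is Gaussian concentration in $m$.
4. $\|H'\|\le\sqrt{8L}\,\|v\|_2\le8\sqrt{LQ}$. This follows from the Gaussian series bound $\mathbb P(\|H'\|>t\|v\|_2)\le2Me^{-t^2/2}$ [18, Thm. 1.5].
5. $\|H'h\|_2\le\|H'\|_F+\sqrt{2L}\,\|H'\|\le13\sqrt{QM}$. This is Gaussian concentration in $h$.

This proves (5). ∎

### F. Theorem 4

The strategy of deriving (1) from lower bounds and column norms by a Maurey-type argument is due to Lecué and Mendelson [19]; see also [11].

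Identify $\mathbb C^N$ with $\mathbb R^{2N}$, and denote the real $\ell_1$-norm by $|\cdot|_1$. Put $\epsilon=2^{-28}$, $\delta=\epsilon/\sqrt S$, and $k=20S/\epsilon$. The set

$$\mathcal N=\{w\in\delta\mathbb Z^{2N}:|w|_1\le20\sqrt S\}$$

has at most $\binom{4N+k}{k}\le(eN/S)^{2k}$ elements. By Proposition 2 and the bound $\mathbb P(\|g\|_2^2>2N)\le(2/e)^N$, the following hold simultaneously:

- $\|Aw\|_2\ge\|w\|_2/64$ for all $w\in\mathcal N$;
- every column of $A$ has norm at most $13$.

The exceptional probability is at most

$$3(eN/S)^{2k}e^{-M/64}+5/N+(2/e)^N\le7/N,$$

provided $C$ is large enough. Note here that $N\ge M\ge C$.

Fix such an $A$. Let $\|z\|_2=1$ and $\|z\|_1\le3\sqrt S$, so that $|z|_1\le5\sqrt S$. Round each real coordinate $t$ of $z$ to an adjacent point of $\delta\mathbb Z$, independently and without bias. The rounded coordinate has mean absolute value $|t|$ and variance at most $\delta|t|$. The resulting vector $w$ satisfies

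$$\mathbb E|w|_1\le5\sqrt S,\qquad\mathbb E\|z-w\|_2^2\le5\epsilon,\qquad\mathbb E\|A(z-w)\|_2^2\le845\epsilon .$$

By Markov's inequality, some outcome meets all three bounds up to a factor $4$. For this outcome, $w\in\mathcal N$, $\|w\|_2\ge1/2$, and $\|A(z-w)\|_2\le1/256$. Hence $\|Az\|_2\ge1/128-1/256=1/256$.

By homogeneity, (1) holds whenever $\|z\|_1\le3\sqrt S\|z\|_2$. For every other $z$, we have $\|z_{T^c}\|_1\ge2\sqrt S\|z\|_2$, which also gives (1). ∎

## V. Discussion

If $N$ is a prime power or a multiple of $K$, Theorem 2 shows that the canonical basis is a worst case. No other basis or dictionary requires a longer symbol to handle all sets $\Lambda$.

For the remaining pairs $(N,K)$, we have not determined the exact threshold for arbitrary subspaces. Our bound is within a factor of two when $K\ge\sqrt N$, which for $K=M$ is the range considered in [2]. Indeed, the least prime factor $p$ of such an $N$ satisfies $p\le K$. Theorem 2(c), applied with $p$ in place of $K$, then gives the lower bound $N+1-N/p>N/2$.

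Recovering all $S$-sparse vectors by $\ell_1$-minimization requires rank at least of order $S\log(eN/S)$ [1, Ch. 10]. Since $\operatorname{rank}G\le\min\{M,Q\}$, Theorem 4 with $Q=M$ is optimal in both parameters, up to constants, for $S\ge\log N$. It does not assert the restricted isometry property. Nor does it cover the deterministic windows and rectangular lattices simulated in [2].

## References

[1] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[2] G. Tauböck, S. Rajbamshi, P. Balazs, and L. D. Abreu, "Random Gabor multipliers and compressive sensing," in *Proc. SampTA*, 2019.

[3] S. Rajbamshi, G. Tauböck, P. Balazs, and L. D. Abreu, "Random Gabor multipliers for compressive sensing: A simulation study," in *Proc. EUSIPCO*, 2019.

[4] J. Lawrence, G. E. Pfander, and D. Walnut, "Linear independence of Gabor systems in finite dimensional vector spaces," *J. Fourier Anal. Appl.*, vol. 11, 2005.

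[5] R.-D. Malikiosis, "A note on Gabor frames in finite dimensions," *Appl. Comput. Harmon. Anal.*, vol. 38, 2015.

[6] F. Krahmer, G. E. Pfander, and P. Rashkov, "Uncertainty in time-frequency representations on finite Abelian groups and applications," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[7] R. Meshulam, "An uncertainty inequality for finite abelian groups," *European J. Combin.*, vol. 27, 2006.

[8] S. Delvaux and M. Van Barel, "Rank-deficient submatrices of Fourier matrices," *Linear Algebra Appl.*, vol. 429, 2008.

[9] L. D. Abreu, P. Balazs, N. Holighaus, F. Luef, and M. Speckbacher, "Time-frequency analysis on flat tori and Gabor frames in finite dimensions," *Appl. Comput. Harmon. Anal.*, vol. 69, 2024.

[10] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[11] S. Mendelson, H. Rauhut, and R. Ward, "Improved bounds for sparse recovery from subsampled random convolutions," *Ann. Appl. Probab.*, vol. 28, 2018.

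[12] P. E. Frenkel, "Simple proof of Chebotarev's theorem on roots of unity," arXiv:math/0312398.

[13] K.-O. Stöhr and J. F. Voloch, "Weierstrass points and curves over finite fields," *Proc. London Math. Soc.*, vol. 52, 1986.

[14] J. H. Silverman, *The Arithmetic of Elliptic Curves*, 2nd ed. Springer, 2009.

[15] R.-D. Malikiosis, "Spark deficient Gabor frames," *Pacific J. Math.*, vol. 294, 2018.

[16] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[17] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[19] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017.
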